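# The Square-Root Law of Continual Unlearning: Storage Without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning in continual learning (CL) must reproduce the model that would have been obtained had some past tasks been skipped, without revisiting the data. Known methods for $\ell_2$-regularized CL either rely on strong convexity to erase old tasks or store information about every task. We determine the storage that is necessary. Consider $T$ jointly realizable least-squares tasks in dimension $d$, a fixed regularization weight, accuracy $\alpha$, and $m\gtrsim\log(1/\alpha)$ deletions in any order. Up to logarithmic factors, the optimal storage is
$$\min\Big\{d\,e^{\Theta(\sqrt{m\log(1/\alpha)})},\;Td^2\Big\}.$$
The first term is independent of the length of the stream, and an exact, Hessian-free unlearning algorithm attains it. The lower bound holds for all algorithms and shows that about $\log^2T$ deletions already require one Hessian's worth of storage per task. We extend the upper bound to least-squares tasks with conflicting minimizers, show that the square root disappears for general convex tasks, and prove a superpolynomial separation between forward-synchronous and asynchronous requests.

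## 1 Introduction

A continual learner sees each dataset once, but may be asked much later to remove it. Hu, Duan and Zhang (2026) formalized this problem as continual learning-unlearning (CLU). The target is the model that $\ell_2$-regularized CL would have produced on the retained tasks.

Their gradient-based method stores nothing and lets later training erase old tasks. Its error bound decays with the age of a task only under strong convexity, which fails whenever a least-squares task has fewer observations than parameters. Their Hessian-based method stores a curvature matrix for every task. Their hybrid keeps the matrices since the last request, so its storage is still linear in $T$ when a request comes late. Their error bounds also worsen when requests arrive out of order. No lower bound shows that any of these costs is necessary. Appendix A discusses related work. We address two questions.

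*(i) How much must a continual learner store in order to unlearn $m$ tasks from an arbitrarily long stream?*

*(ii) Does the order of the requests change the answer?*

Our contributions are the following. Write $\Lambda$ for the logarithm of the inverse accuracy.

- We give an exact unlearning algorithm for jointly realizable least squares that stores $e^{O(\sqrt{m\Lambda}+\Lambda)}$ models. It trains on random subsamples of the stream and extrapolates in the sampling rate.
- We prove that natural forgetting occurs without strong convexity. In any least-squares stream, later tasks erase all but $d\,e^{O(\sqrt{m\Lambda}+\Lambda)}$ earlier ones, whichever $m$ tasks are deleted. This gives a rule for discarding Hessians.
- We prove a lower bound with the same exponent, up to a constant factor, for every algorithm.
- We show that $m$ single-task requests need polynomial storage if they are forward-synchronous, and $e^{\Omega(\sqrt m)}$ storage otherwise.

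The table gives the resulting storage for long streams in high dimension, with fixed regularization and $m\gtrsim\Lambda$. It omits factors polynomial in $d$ and $\log T$. The tilde hides logarithms of $m$, $d$ and the privacy parameters.

| Tasks | Common minimizer | No common minimizer |
|---|---|---|
| Least squares | $e^{\Theta(\sqrt{m\Lambda})}$ | $e^{\tilde\Theta(\sqrt{m\Lambda})}$ |
| Smooth convex | $e^{\Theta(m\Lambda)}$ | $\Omega(T)$, even for $m=1$ |

## 2 Problem formulation for CLU

### 2.1 Two-stage CLU with bounded storage

**Stage I: Learning.** At time $t\le T$, a task arrives with a convex, $M$-smooth empirical loss $\hat F_t$ on $\mathbb R^d$. The reference learner updates
$$w_t=\arg\min_w\ \hat F_t(w)+\tfrac\lambda2\|w-w_{t-1}\|^2=:w_{t-1}-\Delta_t(w_{t-1}).\tag{$\ell_2$-CL}$$
We write $w_t^{-S}$ for its iterate when the tasks in $S$ are skipped. The learner's plasticity is measured by
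$$\kappa:=\frac M{M+\lambda}\in(0,1).$$

**Stage II: Unlearning.** A set $S_t\subseteq[t]$ of indices arrives, and a model $\tilde w_t$ is published. Let $S_{\le t}=\bigcup_{i\le t}S_i$. The tasks and requests are arbitrary but fixed in advance, with $|S_{\le T}|\le m$. Requests are *forward-synchronous* if each names only tasks learned after the preceding nonempty request, and *asynchronous* otherwise.

A scheme has **storage** $B$ if it carries only a $B$-bit string from each stage to the next. Computation within a stage is unrestricted. The scheme knows $w_0$, the time and the problem parameters, and has free access to a private read-only random string.

### 2.2 Objectives and guarantees

**Definition 2.1 (Certified continual unlearning).** Let $\tilde w_t^{\rm re}$ be the model that the scheme publishes after reading only the tasks in $[t]\setminus S_{\le t}$, with no requests. The scheme is *$(\varepsilon,\delta)$-certified* if, for every stream, request history, time $t$ and measurable set $\mathcal O$,
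$$\Pr(\tilde w_t\in\mathcal O)\le e^\varepsilon\Pr(\tilde w_t^{\rm re}\in\mathcal O)+\delta,$$
and the same holds with the two models exchanged. It is *exact* if $\varepsilon=\delta=0$.

This follows Sekhari et al. (2021). Hu et al. take the reference model to be a noisy copy of $w_t^{-S_{\le t}}$, as we do in Section 5.

**Definition 2.2 (Accuracy).** A scheme is *$\alpha$-accurate* if $\mathbb E\|\tilde w_t-w_t^{-S_{\le t}}\|\le\alpha$ for every stream, request history and time.

This distance is the quantity through which Hu et al. bound the unlearning loss. We consider two classes of streams.

**Assumption 2.3 (Joint realizability).** The losses have a common minimizer $w^*$ with $\|w_0-w^*\|\le r$.

**Assumption 2.4 (Localization).** Each $\hat F_t$ has a minimizer $\hat w_t$ within distance $r$ of $w_0$. Every iterate $w_t^{-S}$ with $|S|\le m$ also lies within distance $r$ of $w_0$.

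The first is standard for overparameterized CL (Evron et al., 2022). The second is the localization condition of Hu et al. The first with radius $r/2$ implies the second with radius $r$. Unless stated otherwise, $\alpha\le r$ and
$$\Lambda:=\ln(8r/\alpha),\qquad L:=\log_2(Td).$$
The letters $c$ and $C$ denote positive universal constants.

**Theorem 2.5 (Square-root law).** *Suppose $\kappa m\ge\Lambda\ge12$, $d\ge4L$ and $\kappa T\ge200L^2$. Fix any $\varepsilon,\delta\ge0$. Let $B^*$ be the least storage of an $\alpha$-accurate, $(\varepsilon,\delta)$-certified scheme for least-squares tasks under Assumption 2.3. Then*
$$\frac c{L^3}\min\Big\{de^{c\sqrt{\kappa m\Lambda}},\ \kappa Td^2\Big\}\ \le\ B^*\ \le\ C(L+\Lambda)\min\Big\{de^{C\sqrt{\kappa m\Lambda}},\ Td^2\Big\}.$$

The theorem combines Theorems 4.1 and 6.1(a) with the scheme that stores every task's update map (Appendix G).

It implies a threshold at $\log^2T$ deletions. Fix $\kappa$ and $\alpha/r$, and let $d\le T$. If $m=o(\log^2T)$, then $d\,T^{o(1)}$ bits suffice. If $m$ exceeds a large enough multiple of $\log^2T$, then $\Omega(Td^2/\log^3T)$ bits are necessary, so storing every Hessian is optimal up to logarithms. The regularization enters the exponent only through $\kappa m$: stronger regularization permits proportionally more deletions.

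## 3 Preliminary results on subsampled CL

**Lemma 3.1.** *For all $u$ and $v$,*
$$\|\Delta_t(u)-\Delta_t(v)\|^2\le\kappa\,\langle\Delta_t(u)-\Delta_t(v),\,u-v\rangle.$$
*Hence $w\mapsto w-\eta\Delta_t(w)$ is nonexpansive for $0\le\eta\le2/\kappa$. For a least-squares task with Hessian $H_t$ and minimizer $\hat w_t$,*
$$\Delta_t(w)=Q_t(w-\hat w_t),\qquad Q_t:=H_t(H_t+\lambda I)^{-1},\qquad0\preceq Q_t\preceq\kappa I.$$

Retraining on least-squares tasks therefore multiplies non-commuting matrices $I-Q_t$. Subsampling the stream replaces each factor, in expectation, by $I-yQ_t$ with $y$ small. Moreover,
$$\|I-yQ_t\|\le1\quad\text{for all complex }y\text{ with }|y-1|\le1.\tag1$$
Indeed, this matrix is normal and its eigenvalues are convex combinations of $1$ and $1-y$. The next lemma uses (1) to recover the product at $y=1$, however many factors it has.

**Lemma 3.2 (Extrapolation).** *Let $\Lambda\ge1$ and let $k\ge2\Lambda$ be an integer. There are explicit real numbers $y_j,c_j$, $j\in[k]$, satisfying*
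$$\frac1{2k}\le y_j\le\min\Big\{\frac23,\frac{2\Lambda}k\Big\},\qquad\sum_j|c_j|\le e^{3.1k},$$
*such that every polynomial $g$ with values in a finite-dimensional complex normed space obeys*
$$\Big\|g(1)-\sum_jc_jg(y_j)\Big\|\le e^{-\Lambda}\max_{|y-1|\le1}\|g(y)\|.$$

Both lemmas are proved in Appendix C. We always choose
$$k=\big\lceil2\max\{\Lambda,\sqrt{\kappa m\Lambda}\}\big\rceil,\qquad p_j=\kappa y_j,\qquad\pi_j=(1-p_j)^m.\tag2$$
Since $p_j\le2/3$, we have $\pi_j\ge e^{-2p_jm}\ge e^{-4\kappa m\Lambda/k}\ge e^{-k}$.

This choice explains the square root. A subsample at rate $\kappa y$ avoids $m$ given tasks with probability about $e^{-\kappa my}$. Extrapolating from $y$ amplifies errors by $e^{O(\Lambda/y)}$. The two costs balance at $y=\sqrt{\Lambda/(\kappa m)}$.

## 4 Gradient-based CLU

Our first algorithm accesses a task only through its ordinary CL update.

> **Algorithm 1: Subsample-and-extrapolate CLU**
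>
> **Initialize.** For each $j\in[k]$, create a group of $K=\lceil e^{9k}\rceil$ copies of $w_0$. The random string gives each copy in group $j$ independent Bernoulli($p_j$) coins $\xi_1,\dots,\xi_T$ and spare coins $\xi'_1,\dots,\xi'_m$.
>
> **Stage I.** Update each copy by $v\leftarrow v-\xi_t\Delta_t(v)/\kappa$.
>
> **Stage II.** Erase every copy with $\xi_s=1$ for some $s\in S_t$. Call a remaining copy *clean* if its first $m-|S_{\le t}|$ spare coins are zero.
>
> **Output.** $\displaystyle\tilde w_t=w_0+\sum_{j=1}^k\frac{c_j}{K\pi_j}\sum_{v\text{ clean in group }j}(v-w_0)$.

**Theorem 4.1.** *For least-squares tasks under Assumption 2.3, Algorithm 1 is exact and $\alpha$-accurate for any order of requests. Its storage is $dL\,e^{O(\sqrt{\kappa m\Lambda}+\Lambda)}$ bits.*

No Gaussian noise is needed. After a request, no stored copy has ever been trained on a deleted task, so the deleted data also leave the internal state.

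For nonlinear tasks, the same design works with dense subsamples and no extrapolation.

**Proposition 4.2.** *For smooth convex tasks under Assumption 2.3, there is an exact, $\alpha$-accurate scheme that stores $\lceil\Lambda(1+8\kappa r^2/\alpha^2)^m\rceil$ models.*

The proofs are in Appendix D. Here and below, a stored model or matrix has finite precision, as specified in Appendix G.

## 5 Hessian-based CLU with natural forgetting

We now let least-squares tasks have different minimizers. Define
$$\Phi^S_{s,t}:=\prod_{s<i\le t,\ i\notin S}(I-Q_i).$$
When $S$ has been deleted, the remaining influence of task $s$ is governed by $\Phi^S_{s,t}Q_s$. Without strong convexity, this need not decay with $t-s$. Deleting $S$ can even revive a task that had been forgotten. We show that only a bounded number of tasks can be revived.

### 5.1 A conservation law for influence

Let $R_t=I-Q_t/\kappa$. For each task $s$ and each $j\in[k]$, define
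$$\Sigma^j_{s,s}=Q_s,\qquad\Sigma^j_{s,t}=(1-p_j)\Sigma^j_{s,t-1}+p_jR_t\Sigma^j_{s,t-1}R_t.\tag3$$
The *score* of task $s$ at time $t$ is $a_{s,t}=\sum_j\operatorname{tr}\Sigma^j_{s,t}$.

**Proposition 5.1.** *For any matrices $0\preceq Q_t\preceq\kappa I$, any $\Lambda\ge1$ and any $s\le t$,*
$$\sum_{i\le t}a_{i,t}\le2dk^2,\qquad\max_{|S|\le m}\|\Phi^S_{s,t}Q_s\|\le e^{-\Lambda}+e^{3.6k}\sqrt{a_{s,t}}.$$
*In particular, the maximum is at most $2e^{-\Lambda}$ whenever $a_{s,t}\le2e^{-9k}$. This covers all but $dk^2e^{9k}$ tasks.*

The scores play the role of leverage scores. Their total is bounded independently of $t$, and a small score certifies forgetting under every admissible deletion set.

### 5.2 Forgetting-enhanced algorithm

Fix $\gamma\le r$. In this subsection, use (2) with $\Lambda':=\ln(8mr/\gamma)$ in place of $\Lambda$.

> **Algorithm 2: Hessian-based CLU with eviction**
>
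> **State.** A list of tasks, each with its affine update map and its matrices (3). For each run of consecutive unlisted tasks, only the composition of their maps is kept.
>
> **Stage I.** Update (3) and append task $t$. Evict each task with score at most $e^{-9k}$, composing its map with those of the adjacent runs.
>
> **Stage II.** Flag the listed tasks in $S_t$. Apply the stored maps to $w_0$ in order, skipping the flagged tasks that are still listed, to obtain $u_t$.
>
> **Output.** $\tilde w_t\sim\mathcal N(u_t,\sigma^2I)$, with $\sigma=3\gamma\sqrt{\ln(1.25/\delta)}/\varepsilon$.

**Theorem 5.2.** *Let $0<\varepsilon,\delta<1$. For least-squares tasks under Assumption 2.4 and any order of requests, Algorithm 2 satisfies $\|u_t-w_t^{-S_{\le t}}\|\le\gamma$. It is $(\varepsilon,\delta)$-certified and $(\gamma+\sigma\sqrt d)$-accurate. Its storage is $d^3L\,e^{O(\sqrt{\kappa m\Lambda'}+\Lambda')}$ bits.*

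The proof is in Appendix E. Apart from the output noise, the algorithm is deterministic. Its certificate concerns the published model, not the internal state.

## 6 Storage lower bounds and the effect of unlearning order

The lower bounds use accuracy alone, so they apply under any notion of certification. All proofs are in Appendix F.

**Theorem 6.1.** *Let $\kappa m\ge\Lambda\ge12$. Consider an $\alpha$-accurate scheme with storage $B$ for least-squares streams that satisfy both Assumptions 2.3 and 2.4.*

*(a) If $d\ge4L$ and $\kappa T\ge200L^2$, then $B\ge cL^{-3}\min\{de^{c\sqrt{\kappa m\Lambda}},\kappa Td^2\}$.*

*(b) If $d\ge\sqrt{\kappa m\Lambda}$ and $T$ is sufficiently large, then $B\ge c\,d\,e^{c\sqrt{\kappa m\Lambda}}$.*

*Both bounds hold for a single request, even if it supplies the deleted datasets.*

The proof uses a run of $q$ slowly rotating tasks to carry the model into an orthogonal subspace while losing only an $O(1/(\kappa q))$ fraction of its norm. Such runs can shield the model from a whole segment of the stream, and deleting them exposes that segment. With $J$ nested levels, $2qJ$ deletions select one of $2^J$ segments. The signal survives if $J/(\kappa q)\lesssim\Lambda$, which allows $J\asymp\sqrt{\kappa m\Lambda}$.

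The next result marks the limits of the square-root law.

**Proposition 6.2.** *Consider $\alpha$-accurate schemes for smooth convex tasks.*

*(a) Under Assumption 2.3, suppose $a:=\lfloor\kappa^2r/(16\alpha)\rfloor\ge3$, $d\ge ma^2$, and $T$ is sufficiently large. Then $B\ge\frac16(a/2)^m$.*

*(b) Under Assumption 2.4, suppose $m=d=1$ and $\alpha\le\kappa r/16$. Then $B\ge\frac16\lfloor T/2\rfloor$.*

Finally, we answer question (ii).

**Theorem 6.3.** *Let Assumption 2.3 hold, and suppose there are at most $m$ requests, each naming one task.*

*(a) If the requests are forward-synchronous, then $O(m^2r^2/\gamma^2)$ stored models achieve the accuracy and certificate of Theorem 5.2, for all smooth convex tasks.*

*(b) If they may be asynchronous, the lower bounds of Theorem 6.1(b) and Proposition 6.2(a) still hold.*

For example, take least-squares tasks with $d=m$ and fixed $\kappa,\alpha/r,\varepsilon,\delta$. Forward-synchronous requests need $\operatorname{poly}(m)\log T$ bits. Asynchronous requests need $e^{\Omega(\sqrt m)}$ bits, already for $\log T=O(\sqrt m)$.

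## 7 Conclusion

For least-squares tasks, the number of models or matrices needed to unlearn from $\ell_2$-CL is bounded independently of the length of the stream. Its logarithm grows as the square root of the number of deletions. Once that number reaches about $\log^2T$, keeping every Hessian is essentially optimal.

The constants in our upper and lower exponents are far apart, and the algorithms are not practical as stated. The lower bounds concern reproducing the retrained $\ell_2$-CL model. They do not prevent a different learner from achieving low risk with less storage. The sharp constant, adaptive requests, and exact unlearning without a common minimizer remain open.

## Appendix A. Related works

**Storage for unlearning.** Sekhari et al. (2021) use $O(d^2)$ storage for strongly convex empirical risk minimization, where the target does not depend on the order of the data. For order-dependent training, Qiao et al. (2024) store a vector per sample, and Hu et al. (2026) store curvature per task. Gunn (2026) predicts deletion effects from a number of stored models polynomial in the inverse accuracy, assuming that the learner's Taylor coefficients decay. Theorem 6.1 shows that some such assumption is needed when $m$ grows.

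Ghazi et al. (2023), Cherapanamjeri et al. (2025) and Radić et al. (2026) prove memory lower bounds by decoding the data from answers to deletion requests. We use the same final step. Proposition 6.2(a) is close in spirit to the halfspace bound of Cherapanamjeri et al.

**Origins of the techniques.** Training on subsets so that some avoid the deleted data underlies sharding (Bourtoule et al., 2021) and fault-tolerant spanners (Dinitz and Krauthgamer, 2011). Undoing subsampling by analytic continuation comes from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Lemma 3.2 uses classical Blaschke-product interpolation (Osipenko, 1976).

Dragging a vector with slowly rotating projections is the quantum Zeno effect. Kopecká and Paszkiewicz (2015) use it for products of projections, and Evron et al. (2022) use it to produce catastrophic forgetting. Using it as a switch is the idea of interaction-free measurement (Kwiat et al., 1995), whose quadratic cost was studied by Lin and Lin (2016). To our knowledge, the resulting storage law and Proposition 5.1 are new.

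## Appendix B. Notation and conventions

In a matrix product, later factors stand to the left. For matrices, $\|\cdot\|$ is the operator norm. An *isometry* is a matrix with orthonormal columns. Short streams are padded with zero losses, whose update is the identity. The upper bounds are first proved in exact arithmetic, with slack that Appendix G uses for rounding.

## Appendix C. Missing details from Section 3

### C.1 Proof of Lemma 3.1

Optimality gives $\lambda\Delta_t(w)=\nabla\hat F_t(w-\Delta_t(w))$. Put $D=\Delta_t(u)-\Delta_t(v)$. Co-coercivity of the gradient of a convex $M$-smooth function gives
$$\langle\lambda D,\,u-v-D\rangle\ge\lambda^2\|D\|^2/M,$$
which rearranges to the first claim. Consequently,
$$\|u-v-\eta D\|^2\le\|u-v\|^2-\eta(2/\kappa-\eta)\|D\|^2.\tag4$$
The least-squares formula follows by solving the optimality condition. ∎

### C.2 Proof of Lemma 3.2

Normalize the maximum to $1$. Set
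$$x_j=\frac{k+j}{2\Lambda}\in\Big(1,\frac k\Lambda\Big],\qquad y_j=\frac1{x_j+1/2},\qquad b(x)=\prod_{j=1}^k\frac{x_j-x}{x_j+x}.$$
The bounds on $y_j$ follow at once. If $\operatorname{Re}x\ge0$, then $y=1/(x+\frac12)$ satisfies $|y-1|=|x-\frac12|/|x+\frac12|\le1$. Thus $G(x):=g(1/(x+\frac12))$ is analytic and bounded by $1$ on the closed right half-plane.

Integrate $G(x)/\big(b(x)(x^2-\frac14)\big)$ around this half-plane. The integrand is $O(|x|^{-2})$ at infinity, and its poles are at $\frac12$ and the $x_j$. Since $|b|=1$ on the imaginary axis, the residue theorem gives
$$\Big\|\frac{g(1)}{b(1/2)}+\sum_j\frac{g(y_j)}{b'(x_j)(x_j^2-\frac14)}\Big\|\le\frac1{2\pi}\int_{\mathbb R}\frac{d\tau}{\tau^2+\frac14}=1.$$
Define $c_j=-b(\frac12)/\big(b'(x_j)(x_j^2-\frac14)\big)$. Using $\frac{1-z}{1+z}\le e^{-2z}$ for $0\le z<1$, the extrapolation error is at most
$$b(\tfrac12)\le\exp\Big(-\sum_j1/x_j\Big)\le e^{-\Lambda}.$$
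To bound the weights, note that
$$|b'(x_j)|=\frac1{2x_j}\prod_{i\ne j}\frac{|i-j|}{2k+i+j}\ge\frac{(j-1)!\,(k-j)!}{2x_j(4k)^{k-1}}.$$
Since $2x_j/(x_j^2-\frac14)\le8/3$, the binomial theorem gives
$$\sum_j|c_j|\le\frac83\cdot\frac{(8k)^{k-1}}{(k-1)!}\le(8e)^k\le e^{3.1k}.\qquad∎$$

## Appendix D. Missing details from Section 4

### D.1 Proof of Theorem 4.1

Fix $t$ and put $S=S_{\le t}$.

*Exactness.* A copy is clean precisely when $m$ specified coins vanish: its $|S|$ coins at deleted tasks and its first $m-|S|$ spare coins. The value of a clean copy depends only on the retained tasks and its coins at those tasks.

Couple this run with the reference run as follows. Use the same coin for the same retained task, and use the $m$ specified coins as the reference copy's spare coins. The reference coins are then independent with the correct law. The two runs have the same clean copies with the same values, so their outputs coincide.

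*Accuracy.* Define
$$g(y)=\Big(\prod_{i\le t,\ i\notin S}(I-yQ_i)-I\Big)(w_0-w^*).$$
Then $g(1)=w_t^{-S}-w_0$. By (1), $\|g\|\le2r$ on the disc $|y-1|\le1$.

A clean copy satisfies
$$v-w^*=\prod_{i\le t,\ i\notin S}(I-\xi_iQ_i/\kappa)\,(w_0-w^*).$$
The factors are independent contractions, and they are independent of the event that the copy is clean. In group $j$, they have means $I-y_jQ_i$. Hence $Y=\pi_j^{-1}\mathbf 1\{\text{clean}\}(v-w_0)$ satisfies
$$\mathbb EY=g(y_j),\qquad\mathbb E\|Y\|^2\le4r^2/\pi_j.$$
The average of $K$ independent such vectors has expected distance at most $2r/\sqrt{K\pi_j}\le2re^{-4k}$ from $g(y_j)$. Lemma 3.2 and $k\ge2\Lambda$ give
$$\mathbb E\|\tilde w_t-w_t^{-S}\|\le2re^{-\Lambda}+2re^{-0.9k}\le4re^{-\Lambda}=\alpha/2.$$
The state consists of at most $kK=e^{O(k)}$ models, their erasure flags and the counter $|S|$. ∎

### D.2 Proof of Proposition 4.2

Define $p$ by $1/p=1+\alpha^2/(8\kappa r^2)$. Then $2/\kappa-1/p\ge1/(2\kappa)$. Use one group of $\lceil\Lambda(1-p)^{-m}\rceil$ copies, which is the stated number. The coins are Bernoulli($p$), and the update is $v\leftarrow v-\xi_t\Delta_t(v)/p$. Publish the first clean copy, or $w_0$ if there is none. Exactness follows from the coupling in D.1.

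Index the retained tasks consecutively. Let $v_i$ be a clean copy and $w_i$ the retrained iterate, and put $G_i=\Delta_i(v_{i-1})$. Since $\Delta_i(w^*)=0$, Lemma 3.1 gives
$$\mathbb E\|v_i-w^*\|^2\le\mathbb E\|v_{i-1}-w^*\|^2-(2/\kappa-1/p)\,\mathbb E\|G_i\|^2.$$
Thus $\sum_i\mathbb E\|G_i\|^2\le2\kappa r^2$. The copy's step is the nonexpansive CL step plus the conditionally centered vector $(1-\xi_i/p)G_i$. Therefore
$$\mathbb E\|v_i-w_i\|^2\le\mathbb E\|v_{i-1}-w_{i-1}\|^2+(1/p-1)\,\mathbb E\|G_i\|^2.$$
Summing bounds the mean squared error by $\alpha^2/4$. With probability at most $e^{-\Lambda}$ no copy is clean, and the error is then at most $2r$. The expected error is at most $3\alpha/4$. ∎

## Appendix E. Missing details from Section 5

### E.1 Proof of Proposition 5.1

Fix $j$ and let $\mathcal T_t(X)=(1-p_j)X+p_jR_tXR_t$. This map preserves the semidefinite order. Since $R_t^2\preceq R_t$,
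$$\mathcal T_t(I)\preceq I-y_jQ_t.$$
The matrices $Z_t=y_j\sum_{s\le t}\Sigma^j_{s,t}$ satisfy $Z_0=0$ and $Z_t=\mathcal T_t(Z_{t-1})+y_jQ_t$. By induction, $Z_t\preceq I$. Take traces, use $1/y_j\le2k$, and sum over $j$ to obtain the first claim.

Let the $\xi_i$ be independent Bernoulli($p_j$) variables, and put $X=\big(\prod_{s<i\le t}R_i^{\xi_i}\big)Q_s^{1/2}$. Recursion (3) says that $\Sigma^j_{s,t}=\mathbb E[XX^\top]$. Define
$$g(y)=\Big(\prod_{s<i\le t,\ i\notin S}(I-yQ_i)\Big)Q_s^{1/2}.$$
The event $E$ that $\xi_i=0$ for all $i\in S$ has probability at least $e^{-k}$, and $\mathbb E[X\mid E]=g(y_j)$. Hence
$$\|g(y_j)\|^2\le\mathbb E\big[\|X\|_F^2\mid E\big]\le e^ka_{s,t}.$$
By (1), $\|g\|\le1$ on the disc. Lemma 3.2 now gives
$$\|\Phi^S_{s,t}Q_s\|\le\|g(1)\|\le e^{-\Lambda}+e^{3.6k}\sqrt{a_{s,t}}.$$
The final assertions follow from $\sqrt2e^{-0.9k}\le e^{-\Lambda}$ and the bound on the sum of the scores. ∎

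### E.2 Proof of Theorem 5.2

Let $S=S_{\le t}$, and let $S^\circ$ be the set of its members that are still listed. Then $u_t=w_t^{-S^\circ}$.

Add the members of $S\setminus S^\circ$ one at a time. Adding $s$ to an intermediate set $S'$ changes the iterate by
$$w_t^{-(S'\cup\{s\})}-w_t^{-S'}=\Phi^{S'}_{s,t}Q_s\,(w_{s-1}^{-S'}-\hat w_s).$$
Task $s$ was evicted at some time $t'\le t$. Later factors are contractions, so Proposition 5.1 gives
$$\|\Phi^{S'}_{s,t}Q_s\|\le\|\Phi^{S'}_{s,t'}Q_s\|\le2e^{-\Lambda'}.$$
By Assumption 2.4, the change has norm at most $4re^{-\Lambda'}=\gamma/(2m)$. The total error is at most $\gamma/2$, and at most $\gamma$ after rounding.

Before noise, the reference run computes $w_t^{-S}$ up to rounding. The two Gaussian means are therefore within $2\gamma$ of each other. For $0<\varepsilon<1$, Gaussians with covariance $\sigma^2I$ and means at distance at most $D$ are $(\varepsilon,\delta)$-indistinguishable if $\sigma>D\sqrt{2\ln(1.25/\delta)}/\varepsilon$ (Dwork and Roth, 2014, Theorem A.1). This proves the certificate. The triangle inequality gives the accuracy.

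By Proposition 5.1, the list has $O(dk^2e^{9k})$ entries. Each entry and its adjacent run occupy $O(kd^2)$ numbers. ∎

## Appendix F. Missing details from Section 6

### F.1 Proof of Theorem 6.1

For an orthogonal projector $\Pi$, the loss $\frac M2\|\Pi w\|^2$ has update matrix $I-\kappa\Pi$. We use only such tasks and take $\|w_0\|=r/2$. Both assumptions then hold, with $w^*=0$.

**Lemma F.1 (Transport).** *Let $q\ge4/\kappa$ be an integer. There is $\varrho\in[e^{-16/(\kappa q)},1]$ with the following property. For any isometries $V,V'\in\mathbb R^{d\times n}$ with orthogonal ranges, there is a run $\mathrm{Move}(V,V')$ of $q$ tasks that maps $Vx$ to $\varrho V'x$ for all $x$. It fixes every vector orthogonal to both ranges.*

*Proof.* Let $\theta=\pi/(2q)\le\pi/8$, so that $\tan\theta\le2/q\le\kappa/2$. The left side of
$$\frac{\kappa\sin\psi\cos\psi}{1-\kappa\sin^2\psi}=\tan\theta$$
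is $0$ at $\psi=0$ and at least $\kappa/2$ at $\psi=\pi/4$. So the equation has a solution $\psi\in[0,\pi/4]$. It satisfies $\kappa\sin\psi/\sqrt2\le2/q$, and hence $\kappa\sin^2\psi\le8/(\kappa q^2)\le1/2$.

Define
$$A_i=\cos(i\theta)V+\sin(i\theta)V',\qquad A_i^\perp=-\sin(i\theta)V+\cos(i\theta)V'.$$
For $i=0,\dots,q-1$, task $i$ uses $\Pi_i=N_iN_i^\top$, where $N_i=\sin\psi\,A_i-\cos\psi\,A_i^\perp$ is an isometry. Then
$$(I-\kappa\Pi_i)A_i=(1-\kappa\sin^2\psi)A_i+\kappa\sin\psi\cos\psi\,A_i^\perp=\varrho_0A_{i+1},$$
where $\varrho_0$ depends only on $\kappa$ and $q$, and
$$1\ge\varrho_0\ge1-\kappa\sin^2\psi\ge e^{-16/(\kappa q^2)}.$$
Since $A_0=V$ and $A_q=V'$, we may take $\varrho=\varrho_0^q$. ∎

**Parameters.** Take integers $\ell,h\ge0$ and an even integer $n\ge4$. Put $J=\ell+h$ and $q=\lceil(6+64J/\Lambda)/\kappa\rceil$. Suppose that
$$J\le\frac{\sqrt{\kappa m\Lambda}}{25},\qquad2^h\le\frac n2,\qquad(\ell+2)n\le d,\qquad q(2h+6\cdot2^\ell)\le T.\tag5$$
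We show that $B\ge2^Jn/8$.

**The stream.** Fix isometries $V_*,V_0,\dots,V_\ell\in\mathbb R^{d\times n}$ with mutually orthogonal ranges. For an orthogonal $n\times n$ matrix $U$, let $\mathrm{Apply}(U)$ be $\mathrm{Move}(V_0,V_*U)$ followed by $\mathrm{Move}(V_*,V_0)$. It maps $V_0x$ to $\varrho^2V_0Ux$.

A depth-$0$ block is one run $\mathrm{Apply}(U)$, called a leaf. A depth-$i$ block is built from two depth-$(i-1)$ blocks $\mathcal B^0,\mathcal B^1$, in the temporal order
$$\mathrm{Move}(V_0,V_i),\ \mathcal B^0,\ \mathrm{Move}(V_i,V_0),\quad\mathrm{Move}(V_0,V_i),\ \mathcal B^1,\ \mathrm{Move}(V_i,V_0).$$
It has $6q2^i-4q$ tasks and fixes the range of $V_j$ for every $j>i$.

*Claim.* For each leaf $\mathrm{Apply}(U)$ of a depth-$i$ block, there are $2qi$ non-leaf tasks whose deletion makes the block map $V_0x$ to $\varrho^{2i+2}V_0Ux$.

The case $i=0$ is immediate. For $i\ge1$, delete the two moves around the child that contains the leaf, and apply induction inside that child. Keep the two moves around the other child. The model then lies in the range of $V_i$ while that child runs, so that half of the block only multiplies it by $\varrho^2$. This proves the claim.

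Label $2^h$ of the basis vectors of $\mathbb R^n$ as $e_b$, $b\in\{0,1\}^h$. Let $E_i$ be the permutation matrix that flips bit $i$ of the label and fixes the unlabeled basis vectors. Set $w_0=\frac r2V_0e_0$. The stream is
$$\mathrm{Apply}(E_1),\ \dots,\ \mathrm{Apply}(E_h),$$
followed by a depth-$\ell$ block with leaves $\mathrm{Apply}(U_a)$, $a\in\{0,1\}^\ell$. By (5), it has at most $T$ tasks.

**The requests.** For a pair $(a,b)$, delete $\mathrm{Apply}(E_i)$ whenever $b_i=0$, and select leaf $a$ as in the claim. The number of deletions is at most
$$2qJ\le\frac{14J+128J^2/\Lambda}\kappa\le\Big(\frac{14}{25}+\frac{128}{625}\Big)m\le m,$$
where we used $\Lambda\le\kappa m$. No deleted task depends on the matrices $U_a$, so supplying the deleted datasets reveals nothing about them.

The retrained model is $s_bV_0U_ae_b$, with the known amplitude
$$s_b=\frac r2\varrho^{2(\ell+1+|b|)}\ge\frac r2e^{-32(J+1)/(\kappa q)}\ge\frac r2e^{-\Lambda/2}\ge16\alpha.$$
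The last two inequalities use $\Lambda\ge12$.

**Counting information.** Draw the matrices $U_a$ independently, choosing their labeled columns one after another. Each column must lie in a subspace of dimension at least $n/2+1$ determined by the earlier columns. The unit sphere of that subspace contains $2^{n/2}$ points at pairwise distances at least $1/2$. To see this, take a volumetric packing of the unit ball of $\mathbb R^{n/2}$ and lift it to a hemisphere. Choose the column uniformly from such a set, and complete each matrix deterministically.

This gives independent uniform labels $Z_1,\dots,Z_{2^J}\in[2^{n/2}]$, in the order drawn. Let $W$ be the stored string just before the request at time $T$, and let $\omega$ be the random string.

Given $W$, $\omega$ and $Z_{<i}$, simulate the request corresponding to $Z_i$ and choose the nearest candidate. The candidate models are at least $8\alpha$ apart. By Markov's inequality, this decoder fails with probability at most $1/4$. The chain rule and Fano's inequality give
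$$B\ge\sum_iI(Z_i;W\mid Z_{<i},\omega)\ge2^J\Big(\frac{3n}8-1\Big)\ge\frac{2^Jn}8.$$

**Part (a).** Put $J_0=\lfloor\sqrt{\kappa m\Lambda}/25\rfloor$ and
$$n=2\Big\lfloor\frac d{2L}\Big\rfloor,\qquad\ell_0=\Big\lfloor\log_2\frac{\kappa T}{192L}\Big\rfloor,\qquad h_0=\Big\lfloor\log_2\frac n2\Big\rfloor.$$
Choose $\ell\le\ell_0$ and $h\le h_0$ with $J=\min\{J_0,\ell_0+h_0\}$. Then $J\le L$, $\ell+2\le L$ and $q\le16L/\kappa$. Both $2qh$ and $6q2^\ell$ are at most $T/2$, so (5) holds. The bound follows from
$$n\ge\max\Big\{4,\frac d{2L}\Big\},\qquad2^{\ell_0+h_0}\ge\frac{\kappa T}{384L}\cdot\frac n4.$$

**Part (b).** Take $h=0$, $\ell=J_0$ and $n=2\lfloor d/(2J_0+4)\rfloor\ge4$. For $T\ge6q2^{J_0}$, we obtain $B\ge2^{J_0}d/(16J_0+32)$. ∎

### F.2 Proof of Proposition 6.2

In both parts we hide $N$ independent uniform bits in the stream. For each bit there is a request whose retrained model takes one of two known values, determined by that bit and at least $8\alpha$ apart. Each bit can then be decoded with error probability at most $1/4$. Fano's inequality gives $B\ge(1-H_2(1/4))N\ge N/6$, where $H_2$ is the binary entropy.

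**Part (a).** Split $n=ma^2$ coordinates into $m$ groups of size $a^2$. Consider the sets that contain one coordinate from each group. Each such set shares more than $m/2$ coordinates with at most $2^ma^m$ of them. Greedy selection therefore gives a family $\mathcal C$ of $N\ge(a/2)^m$ sets whose pairwise intersections have size at most $m/2$.

Let $w_0=r\mathbf 1/\sqrt n$. For $i\le n$, let task $i$ have loss $\frac M2\langle e_i,w\rangle^2$. If $S\in\mathcal C$ is deleted, these tasks produce
$$v_S=\frac r{\sqrt n}\big((1-\kappa)\mathbf 1+\kappa\mathbf 1_S\big).$$
Put $u_S=\mathbf 1_S/\sqrt m$ and $\tau=\frac ra(1-\frac\kappa2)$. For each $S\in\mathcal C$, append either the zero loss or $\frac M2(\langle u_S,w\rangle-\tau)_+^2$, according to a hidden bit. All losses are minimized at $0$. We have
$$\langle u_{S'},v_S\rangle=\frac ra\Big(1-\kappa+\kappa\frac{|S\cap S'|}m\Big),$$
which is at most $\tau$ unless $S'=S$. If the loss for $S$ is present, it subtracts $\frac{\kappa^2r}{2a}u_S$ from $v_S$. This increases none of the inner products, so no other appended task moves the model. The two outcomes are $\kappa^2r/(2a)\ge8\alpha$ apart.

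**Part (b).** Let $w_0=0$ and $u=\kappa r/4$. Define convex $M$-smooth losses by
$$F_+'(w)=\max\{M(w-r),-\lambda u\},\qquad F_-(w)=F_+(-w).$$
Their minimizers are $\pm r$. Their updates are $w\mapsto w\pm u$ whenever the result lies in $[-r/2,r/2]$.

Let each consecutive pair of tasks be $(F_+,F_-)$ or $(F_-,F_+)$, according to a hidden bit. With at most one deletion, all iterates stay in $[-2u,2u]\subseteq[-r/2,r/2]$. Deleting the first task of a pair gives the final model $-u$ or $u$, according to its bit, and $2u\ge8\alpha$. ∎

### F.3 Proof of Theorem 6.3

**Part (a).** Train a main model by $\ell_2$-CL. Whenever task $s$ moves it by more than $\gamma/(2m)$, start a branch that skips $s$ and learns all later tasks. On request $\{s\}$, replace the main model by branch $s$ if that branch exists. In either case, discard all branches.

All models stay within distance $r$ of $w^*$. By (4) with $\eta=1$, the squared steps of the main model sum to at most $r^2$ between consecutive requests. Hence there are at most $4m^2r^2/\gamma^2$ branches.

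Let $S'\subseteq S_{\le t}$ be the set of requests for which a branch existed. By forward synchrony, each interval between requests contains only one deleted task. So the main model equals $w_t^{-S'}$, and along this trajectory each task in $S_{\le t}\setminus S'$ causes a step of length at most $\gamma/(2m)$. At all other times, this trajectory and the retrained one apply the same nonexpansive map. Their distance is therefore at most $\gamma/2$. Add Gaussian noise as in E.2.

**Part (b).** Append $m$ zero losses to the hard stream, and issue its request one index at a time during these steps. The final output is determined by the request, the random string, and the string stored at the end of the hard stream. The decoding arguments are unchanged. ∎

## Appendix G. Finite precision

Use coordinates centered at $w_0$, in units of $r$. Round each stored vector or matrix deterministically, with Euclidean or Frobenius error at most $\zeta$.

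**Stored models.** All updates are nonexpansive, so each model accumulates error at most $T\zeta$. The output of Algorithm 1 amplifies this by at most $\sum_j|c_j|/\pi_j\le e^{4.1k}$. Thus $O(L+k)$ bits per coordinate keep the added error below $\alpha/4$. The coupling in D.1 applies equally to the rounded updates, so exactness is preserved.

Proposition 4.2 needs $O(L+\Lambda)$ bits per coordinate. Theorem 6.3(a) needs $O(L+\log(mr/\gamma))$, and at this precision the bound on the number of branches at most doubles.

**Stored affine maps.** Any composition of task maps has a linear part of norm at most $1$ and an offset of norm at most $T$. Algorithm 2 rounds affine maps at most $2T$ times. For $\zeta\le1/T$, removing these roundings one at a time shows that $u_t$ changes by $O(T^2\zeta)$.

The same estimate applies to the scheme that stores all $T$ maps and drops the deleted ones. That scheme is $\alpha$-accurate with $O(Td^2(L+\Lambda))$ bits. It is exact because its output is a deterministic function of the retained sequence.

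**Scores.** The map $\mathcal T_t$ is nonexpansive in Frobenius norm, so each score has error at most $k\sqrt d\,T\zeta$. With $O(L+k)$ bits per entry, this is below $\frac12e^{-9k}$, and the rounding error in $u_t$ is below $\gamma/2$. Evicted tasks then have true score at most $2e^{-9k}$, and listed tasks have true score at least $\frac12e^{-9k}$. These are the bounds that E.2 requires. ∎
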